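# Level-Independent Descent and Convergence for Constrained Multilevel Optimization under an Approximation Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nash's multilevel algorithm MG/Opt for nonconvex problems with nonlinear constraints. Nash showed that its coarse correction is a descent direction for a merit function when several unquantified terms are small, among them the mismatch between the coarse and fine constraints. We replace this by an explicit descent inequality in which the mismatch need not be small. We assume Lipschitz second derivatives, regular constraints, a second-order condition on the (possibly convexified) hierarchy, and a multigrid approximation property with an arbitrary constant. Large residuals are damped before they are transferred.

For equality constraints, each cycle then reduces an exact augmented Lagrangian by a fixed multiple of the squared Karush-Kuhn-Tucker residual, using one gradient step on the finest level. If the assumptions hold uniformly, and the residuals and merit values are uniformly bounded, residual $\epsilon$ is reached in $O(\epsilon^{-2})$ cycles whatever the number of levels. We verify all the assumptions for a semilinear elliptic control problem with a bounded feasible starting point. There each cycle has linear cost.

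For inequality constraints, we show that the original descent theorem fails when the inequalities are coarsened. We modify the surrogate model and prove the same bound on the number of cycles, for strongly regular, convexified surrogates solved to a fixed relative accuracy.

## 1 Introduction

We consider the multilevel algorithm MG/Opt for the problem

$$\min_x f(x)\quad\text{subject to}\quad a(x)=0,\quad c(x)\le 0. \tag{1}$$

MG/Opt shifts the objective and constraints of a coarse model, solves the resulting surrogate, and uses the interpolated correction as a search direction.

Nash [15] (see also [16]) obtains convergence from the underlying fine-level method, without a rate. His main descent result, [15, Theorem 6], requires four quantities to be sufficiently small: the mismatch between the constraint Jacobians, the variation of the coarse Jacobian, and the two residuals of the surrogate. No thresholds are given, and the algorithm is not shown to meet them.

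Our main result is the inequality

$$\langle\nabla M,d\rangle\le-\theta|F|\left(\tfrac b2|F|-2\Gamma\,|D^{-1}\nabla M|\right). \tag{2}$$

Here $d$ is the coarse correction, $F$ is the Karush-Kuhn-Tucker (KKT) residual, $M$ is the merit function, and $\theta\le1$ is a damping factor. The constants $b$ and $\Gamma$ come from smoothness, stability and approximation assumptions stated below. The quantity $|D^{-1}\nabla M|$ measures the progress available to one diagonally scaled gradient step. Thus the coarse correction can fail only where the smoother succeeds. When the constants are uniform in the level, so is the resulting global rate of convergence.

For unconstrained problems, the complexity bounds in [6, 9, 18] show that multilevel methods retain the rates of their single-level counterparts. The closest recent work on constraints is [8, 10]. Elshiaty et al. [8] prove descent and global convergence for feasible iterates on a manifold, with retraction-convex coarse objectives. Guerra and Valkonen [10] treat convex primal-dual problems and retain the ergodic rate of the fine-level method. Lee and Park [14] use multilevel solvers inside an augmented Lagrangian method. Mesh-independent rates are known for linear optimality systems [4], and locally for nonlinear equations [11], given enough smoothing steps. We know of no earlier level-independent descent estimate or global rate for MG/Opt with coarsened nonlinear constraints.

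Several ingredients are borrowed. The approximation property, residual scaling and normal-equation smoothing are found in Hackbusch [11]; for damping see also [12]. The primal-dual merit function comes from [1, 7]. Its descent along sequential quadratic programming (SQP) steps is known, also for steps with *small* relative error [13]. The error of a coarse correction can be as large as the step itself, and (2) is what handles this.

We proceed in three stages. Section 2 treats unconstrained problems without using definiteness of the Hessian. Section 3 applies the results to the Lagrangian of an equality-constrained problem and verifies the assumptions for a control problem. Section 4 treats inequalities. Section 5 summarizes the algorithm.

## 2 Unconstrained Problems

Let $Z_0,\dots,Z_L$, $L\ge1$, be finite-dimensional inner-product spaces, ordered from coarse to fine. We write $|\cdot|$ for their norms and for the induced operator norms. We seek a stationary point of a function $\phi$ on $Z_L$, and write $F=\nabla\phi$. Progress is measured by a continuously differentiable merit function $M$.

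On each level there is a model $\phi_\ell$, with $F_\ell=\nabla\phi_\ell$ and $K_\ell=\nabla^2\phi_\ell$. We call $\phi_L$ the *reference model*. It may be $\phi$ itself or a convexified version of $\phi$, and it is never evaluated. The update operators $P_\ell:Z_{\ell-1}\to Z_\ell$ are linear. Residuals are downdated by the adjoint $P_\ell^*$, and points by any map $I_\ell:Z_\ell\to Z_{\ell-1}$.

Fix sets $S_\ell\subset Z_\ell$ with $I_\ell S_\ell\subset S_{\ell-1}$, and a constant $\Gamma\ge1$. We make the following assumptions on every level.

- **Assumption A1**: $|P_\ell|\le1$. There are a second norm $\|\cdot\|$ and a symmetric positive definite scaling $D_\ell$ with $|w|\le\|w\|\le|D_\ell w|$.
- **Assumption A2**: If $z',z''$ lie in the $\|\cdot\|$-unit ball about a point of $S_\ell$, then
$$|K_\ell(z')w|\le\Gamma\|w\|,\qquad |(K_\ell(z')-K_\ell(z''))w|\le\Gamma\|z'-z''\|\,\|w\|.$$
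- **Assumption A3**: $\|w\|\le\Gamma|K_\ell(z)w|$ for $z\in S_\ell$.

For a second-order differential equation, $|\cdot|$ is the $L^2$ norm, $\|\cdot\|$ is a discrete $H^2$ norm, and $D_\ell$ is a multiple of $h_\ell^{-2}$. Put

$$\delta=\frac1{2\Gamma^2},\qquad D=D_L,\qquad \chi(z)=|D^{-1}\nabla M(z)|.$$

Here is the algorithm. It has positive parameters $b,c_1,\kappa,\Delta$.

- Given $z^0$, for $j=0,1,\dots$:
  - *Pre-smoothing:* Find $\bar z=\bar z^j$ with
  $$M(z^j)-M(\bar z)\ge c_1\chi(\bar z)^2. \tag{3}$$
  - *Recursion:*
    - Let $R=|F(\bar z)|$, and stop if $R=0$. Put $\theta=\min\{1,\Delta/R\}$ and $t=\theta R$.
    - Put $\bar z_L=\bar z$, $r_L=\theta F(\bar z)$, $\bar z_{\ell-1}=I_\ell\bar z_\ell$ and $r_{\ell-1}=P_\ell^*r_\ell$. The surrogate on level $\ell$ is $\phi_\ell(z)-\langle F_\ell(\bar z_\ell)-r_\ell,z\rangle$. Its gradient at $\bar z_\ell+w$ is
    $$G_\ell(w)=F_\ell(\bar z_\ell+w)-F_\ell(\bar z_\ell)+r_\ell .$$
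    - Find $w\in Z_{L-1}$ with
    $$\|w\|\le\delta,\qquad |G_{L-1}(w)|\le\kappa t, \tag{4}$$
    and set $d=P_Lw$.
    - If $\langle\nabla M(\bar z),d\rangle\le-btR/4$, take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $M(\bar z+\alpha d)\le M(\bar z)+\frac\alpha2\langle\nabla M(\bar z),d\rangle$. Otherwise take $\alpha=0$.
  - *Post-smoothing:* Choose any $z^{j+1}$ with $M(z^{j+1})\le M(\bar z+\alpha d)$.

When $R\le\Delta$ there is no damping, and the surrogate is that of [15]. We first record a quantitative inverse function theorem.

**Lemma 1** *Assume A1–A3. Let $z\in S_\ell$ and $T(w)=F_\ell(z+w)-F_\ell(z)$. On the ball $\|w\|\le\delta$,*

$$\|w-w'\|\le2\Gamma|T(w)-T(w')|. \tag{5}$$

*If $|r|\le1/(4\Gamma^3)$, then $T(w)=r$ has exactly one solution $W_\ell(z,r)$ in this ball, and*

$$\|W_\ell(z,r)\|\le2\Gamma|r|,\qquad\|W_\ell(z,r)-K_\ell(z)^{-1}r\|\le2\Gamma^4|r|^2 .$$

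**Proof.** Write $K=K_\ell(z)$. On the ball, $T-K$ has Lipschitz constant $\Gamma\delta=1/(2\Gamma)$ from $\|\cdot\|$ to $|\cdot|$. With A3 this gives (5). It also shows that $w\mapsto K^{-1}(r-T(w)+Kw)$ is a contraction with factor $1/2$. This map preserves the ball, since $\Gamma|r|\le\delta/2$, and its fixed points are the solutions. The bounds follow from (5) and from $|T(w)-Kw|\le\frac\Gamma2\|w\|^2$. □

To prove descent we make two more assumptions. We set $Z_{-1}=\{0\}$.

- **Assumption A4**: If $z\in S_\ell$, $r\in Z_\ell$, $\xi\in Z_{\ell-1}$ and $|r|+|\xi|\le1/(4\Gamma^3)$, then
$$\big|D_\ell\big(W_\ell(z,r+P_\ell\xi)-P_\ell W_{\ell-1}(I_\ell z,P_\ell^*r+\xi)\big)\big|\le\Gamma(|r|+|\xi|).$$
- **Assumption A5**: There are constants $0<b\le1\le\Lambda$ such that, for $z\in S_L$,
$$\langle\nabla M(z),K_L(z)^{-1}F(z)\rangle\ge b|F(z)|^2,\qquad|\langle\nabla M(z),w\rangle|\le\Lambda|F(z)|\,\|w\|.$$

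For quadratic models and $\xi=0$, A4 reads $|D_\ell(K_\ell^{-1}-P_\ell K_{\ell-1}^{-1}P_\ell^*)|\le\Gamma$. This is the usual approximation property [11]. If $P_\ell^*P_\ell=I$, then $\xi$ can be absorbed into $r$. Assumption A5 involves only the finest level, and is verified in Section 3.

Throughout this section we take

$$\kappa\le\frac{b}{4\Gamma\Lambda},\qquad\Delta\le\frac{b}{80\Gamma^7\Lambda}. \tag{6}$$

**Theorem 1** *Assume A1–A5 and (6). For every $\bar z\in S_L$ with $R>0$ and every $w$ satisfying (4), the direction $d=P_Lw$ satisfies*

$$\langle\nabla M(\bar z),d\rangle\le-t\left(\tfrac b2R-2\Gamma\chi(\bar z)\right),\qquad\|d\|\le6\Gamma t. \tag{7}$$

*In particular, $d$ has slope at most $-btR/4$ whenever $\chi(\bar z)\le bR/(8\Gamma)$. The direction $d-(4\Gamma^2\theta/b)D^{-2}\nabla M(\bar z)$ has slope at most $-btR/4$ without this condition.*

**Proof.** Let $\xi=G_{L-1}(w)$. Then $|r_L|+|\xi|\le2t\le1/(4\Gamma^3)$, and by uniqueness in Lemma 1,

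$$w=W_{L-1}(\bar z_{L-1},-P_L^*r_L+\xi).$$

We compare $d$ with $w^\sharp=W_L(\bar z,-r_L+P_L\xi)$. Lemma 1 and A4 give

$$\|w^\sharp\|\le4\Gamma t,\qquad|D(d-w^\sharp)|\le2\Gamma t. \tag{8}$$

Hence $\|d\|\le6\Gamma t$. By Lemma 1, A3 and (6),

$$\|w^\sharp+\theta K_L(\bar z)^{-1}F(\bar z)\|\le\Gamma\kappa t+8\Gamma^4t^2\le\frac{bt}{2\Lambda}.$$

So A5 gives $\langle\nabla M(\bar z),w^\sharp\rangle\le-btR+btR/2$. By (8),

$$\langle\nabla M(\bar z),d-w^\sharp\rangle=\langle D^{-1}\nabla M(\bar z),D(d-w^\sharp)\rangle\le2\Gamma t\chi(\bar z).$$

Adding these proves (7). The last claim follows from $2\Gamma t\chi\le btR/4+4\Gamma^2\theta\chi^2/b$. □

For convergence we add a standard assumption.

- **Assumption A6**: The points $z^j$ and $\bar z^j$ lie in $S_L$. On $S_L$, $M$ is bounded below and $|F|\le\Lambda$. On the unit ball about each point of $S_L$,
$$|\langle\nabla M(z')-\nabla M(z''),w\rangle|\le\Lambda\|z'-z''\|\,\|w\|.$$

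One gradient step is then enough for (3). Indeed, let

$$\bar z=z^j-\tau D^{-2}\nabla M(z^j),\qquad 0<\tau\le\Lambda^{-2}. \tag{9}$$

The step has norm at most $\tau\chi(z^j)\le\tau\Lambda^2\le1$. By A6 it lowers $M$ by at least $\tau\chi(z^j)^2/2$, and $\chi(\bar z)\le2\chi(z^j)$. So (3) holds with $c_1=\tau/8$.

**Theorem 2** *Assume A1–A6 and (6). Then every cycle satisfies*

$$M(z^j)-M(z^{j+1})\ge c_0|F(\bar z^j)|^2,\qquad c_0=\min\left\{\frac{c_1b^2}{64\Gamma^2},\ \frac{b\Delta}{8\Lambda},\ \frac{b^2}{2304\,\Gamma^2\Lambda}\right\}.$$

*With $M_\infty=\lim M(z^j)$, at most $(M(z^0)-M_\infty)/(c_0\epsilon^2)$ cycles have $|F(\bar z^j)|>\epsilon$. In any cycle in which $M(\bar z^j)-M_\infty\le C_1|F(\bar z^j)|^2$,*

$$M(z^{j+1})-M_\infty\le\frac{C_1}{C_1+c_0}\,(M(z^j)-M_\infty).$$

**Proof.** If $\chi(\bar z)>bR/(8\Gamma)$, then (3) gives the required decrease.

Otherwise $s=-\langle\nabla M(\bar z),d\rangle\ge btR/4$ by Theorem 1. Since $\|d\|\le6\Gamma\Delta\le1$, A6 shows that the line search test holds for all $\alpha\le\min\{1,s/(\Lambda\|d\|^2)\}$. The decrease is therefore at least

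$$\min\left\{\frac s2,\frac{s^2}{4\Lambda\|d\|^2}\right\}\ge\min\left\{\frac{btR}8,\frac{b^2R^2}{2304\,\Gamma^2\Lambda}\right\}.$$

Since $t=\min\{R,\Delta\}\ge R\Delta/\Lambda$, the first claim follows. Summing gives the second. The third follows from

$$M(z^{j+1})-M_\infty\le C_1R^2\le(C_1/c_0)\,(M(z^j)-M(z^{j+1})).\qquad\square$$

The proof also shows that backtracking stops at some $\alpha\ge b/(288\Gamma^2\Lambda)$. Taking $\epsilon=\Delta$ bounds the number of cycles in which damping is used.

It remains to obtain (4) cheaply. We use a recursion with unit steps and post-smoothing only. The number of smoothing steps grows on coarser levels, as in variable V-cycles and cascadic methods [2, 3].

- *Coarse-level solve:* Set $w_{-1}=0$. For $\ell=0,\dots,L-1$, start from $P_\ell w_{\ell-1}$ and obtain $w_\ell$ by $m_\ell=m(L-\ell)^2$ steps of
$$w\leftarrow w-\frac1{2\Gamma^2}D_\ell^{-2}K_\ell(\bar z_\ell+w)\,G_\ell(w). \tag{10}$$

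**Theorem 3** *Assume A1–A4 and (6), and let $\bar z\in S_L$. If the integer $m$ is at least $16\Gamma^4/\kappa^2$, then $w_{L-1}$ satisfies (4). If a step on level $\ell$ costs at most $2^{\ell-L}$ units, the steps (10) cost at most $6m$ units in total.*

**Proof.** Fix $\ell$. Iteration (10) is gradient descent for $\psi=\frac12|G_\ell|^2$ in the metric $|D_\ell\cdot|$.

On the ball $\mathcal B=\{\|w\|\le1/(8\Gamma^4)\}$ we have $|G_\ell|\le1/(4\Gamma^3)$ and $\|v\|/(2\Gamma)\le|K_\ell v|\le\Gamma\|v\|$. Along a segment in $\mathcal B$ with direction $v$, the derivative $\psi'=\langle G_\ell,K_\ell v\rangle$ is Lipschitz. Almost everywhere, $\psi''$ differs from $|K_\ell v|^2$ by at most $\Gamma|G_\ell|\,\|v\|^2\le\|v\|^2/(4\Gamma^2)$. Hence

$$0\le\psi''\le2\Gamma^2|D_\ell v|^2. \tag{11}$$

In particular $\psi$ is convex on $\mathcal B$, even if $K_\ell$ is indefinite.

Suppose inductively that $\|w_{\ell-1}\|\le\delta$ and that $\xi=G_{\ell-1}(w_{\ell-1})$ has $|\xi|\le t$, with $\xi=0$ when $\ell=0$. Let $w^0=P_\ell w_{\ell-1}$ and $w^\sharp=W_\ell(\bar z_\ell,-r_\ell+P_\ell\xi)$. As in (8),

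$$\|w^\sharp\|\le4\Gamma t,\qquad|D_\ell(w^0-w^\sharp)|\le2\Gamma t,\qquad G_\ell(w^\sharp)=P_\ell\xi.$$

So $w^0$ and $w^\sharp$ lie in $\mathcal B$, and $|G_\ell(w^0)|\le3\Gamma^2t$.

Suppose an iterate $w^k\in\mathcal B$ has $|G_\ell(w^k)|\le3\Gamma^2t$. Then $\|w^k\|\le8\Gamma^3t$ by (5), and the next step has norm at most $|G_\ell(w^k)|/(2\Gamma)\le\frac32\Gamma t$. Thus $\|w^{k+1}\|\le10\Gamma^3t$, so $w^{k+1}\in\mathcal B$ by (6). By (11), $\psi(w^{k+1})\le\psi(w^k)$. Hence all iterates stay in $\mathcal B$.

The two bounds in (11) now give the usual estimate

$$\psi(w^{k+1})\le\psi(w^\sharp)+\Gamma^2\left(|D_\ell(w^k-w^\sharp)|^2-|D_\ell(w^{k+1}-w^\sharp)|^2\right).$$

Summing over $k$, and using monotonicity and $|P_\ell|\le1$, we obtain

$$|G_\ell(w_\ell)|^2\le|\xi|^2+8\Gamma^4t^2/m_\ell .$$

Since $\sum_\ell1/m_\ell\le2/m$, all these residuals are at most $\kappa t\le t$. This closes the induction. The cost is at most $m\sum_{k\ge1}k^22^{-k}=6m$. □

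## 3 Equality Constraints

We now consider

$$\min_xf(x)\quad\text{subject to}\quad a(x)=0,$$

with models $f_\ell,a_\ell$, where $a_L=a$. Let $z=(x,\lambda)$, and let $\phi=\mathcal L=f+\langle\lambda,a\rangle$ and $\phi_\ell$ be the Lagrangians. With $g=\nabla_x\mathcal L$, $A=a'(x)$ and $H_\ell=\nabla^2_{xx}\phi_\ell$,

$$F=\begin{pmatrix}g\\a\end{pmatrix},\qquad K_L=\begin{pmatrix}H_L&A^*\\A&0\end{pmatrix}.$$

The update operators act separately on $x$ and $\lambda$. The equation $G_{L-1}=0$ is the KKT system of the coarse problem with its objective shifted by a linear term and its constraints by a constant. For $\theta=1$ this is Nash's surrogate, up to scaling conventions, and the $x$-component of $d$ is his search direction.

We make the following assumptions.

- **Assumption B1**: A2 also holds for $K=\nabla^2\mathcal L$. On $S_L$, the matrix $E=\nabla^2(f_L-f)$ satisfies $|E|\le\sigma$.
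- **Assumption B2**: There is $\gamma>0$ such that, on $S_L$, $\langle e,H_Le\rangle\ge\gamma|e|^2$ whenever $Ae=0$.

No curvature condition is imposed on the problem being solved. We consider two merit functions:

$$M(x,\lambda)=\mathcal L(x,\lambda)+\frac\eta2|g|^2+\frac\rho2|a|^2, \tag{12}$$

$$M(x)=\mathcal L(x,\hat\lambda(x))+\frac\rho2|a|^2, \tag{13}$$

where $\hat\lambda(x)$ is the least-squares multiplier. Function (13) is the one used in [15]. Function (12) avoids the fine-level least-squares problem, since its gradient is $F+K(\eta g,\rho a)$.

**Theorem 4** *Assume A1–A4, B1 and B2.*

*(a) Let $0<\eta\le1$, $\eta\sigma^2\le\gamma$ and $\rho\ge1+\Gamma+(2+\eta\sigma)^2\Gamma^2/\eta$. Then (12) satisfies A5 with $b=\eta/2$ and $\Lambda=1+\rho\Gamma$. If $|F|\le R_0$ on $S_L$, the two bounds involving $\Lambda$ in A6 also hold once $\Lambda$ is increased to $(1+\rho\Gamma)(2\Gamma+R_0)$.*

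*(b) Let $S_L$ consist of points $(x,\hat\lambda(x))$. Suppose that at these points $\langle e,H_Le\rangle\le\Gamma|e|^2$ whenever $Ae=0$, and $|\hat\lambda'(x)e|\le\Gamma\|(e,q)\|$ for all $(e,q)$. If $\rho\ge4\Gamma^5$, then (13) satisfies A5 with $b=1/(2\Gamma)$ and $\Lambda=1+\Gamma+\rho\Gamma$.*

*In both cases the descent inequality (7) holds under (6). In case (a), Theorem 2 applies if in addition the iterates lie in $S_L$, with $|F|\le R_0$ and $M$ bounded below there.*

**Proof.** Let $w^N=(e,q)=-K_L^{-1}F$. Split $e=e_1+e_2$ according to $F=(g,0)+(0,a)$. Then

$$Ae_1=0,\quad\langle g,e_1\rangle=-\langle e_1,H_Le_1\rangle,\quad|e_2|\le\Gamma|a|,\quad\|w^N\|\le\Gamma(|g|+|a|).$$

(a) This is the standard SQP calculation; compare [13]. Since $Kw^N=-F-(Ee,0)$,

$$\begin{aligned}\langle\nabla M,w^N\rangle&=\langle g,e\rangle+\langle a,q\rangle-\eta|g|^2-\rho|a|^2-\eta\langle g,Ee\rangle\\&\le-\gamma|e_1|^2+\eta\sigma|g||e_1|+(2+\eta\sigma)\Gamma|g||a|-\eta|g|^2-(\rho-\Gamma)|a|^2.\end{aligned}$$

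The first cross term is at most $\frac\eta4|g|^2+\eta\sigma^2|e_1|^2$. The second is at most $\frac\eta4|g|^2+(2+\eta\sigma)^2\Gamma^2|a|^2/\eta$. Hence $\langle\nabla M,w^N\rangle\le-\frac\eta2|F|^2$.

The remaining bounds follow from $\langle\nabla M,w\rangle=\langle F,w\rangle+\langle(\eta g,\rho a),Kw\rangle$ and B1. In particular, the Lipschitz constant in A6 is at most $\Gamma+\rho\Gamma^2+\rho\Gamma(R_0+\Gamma)$.

(b) For any direction $(e,q)$,

$$\langle\nabla M,(e,q)\rangle=\langle g,e\rangle+\langle a,\hat\lambda'e\rangle+\rho\langle a,Ae\rangle.$$

This gives the value of $\Lambda$. Least-squares multipliers satisfy $Ag=0$, so $-e_1$ is the inverse reduced Hessian applied to $g$. Thus $\langle g,e_1\rangle\le-|g|^2/\Gamma$, and

$$\langle\nabla M,w^N\rangle\le-\frac{|g|^2}\Gamma+2\Gamma^2|g||a|+(\Gamma^2-\rho)|a|^2\le-\frac{|g|^2}{2\Gamma}-(\rho-3\Gamma^5)|a|^2.\qquad\square$$

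We compare this with hypotheses (a)–(f) of [15, Theorem 6].

- The penalty threshold (a) is now explicit.
- The small Jacobian mismatch (b) is no longer assumed. The term $\chi$ in (7) takes its place, and pre-smoothing makes progress whenever that term is large.
- The small nonlinearity (c) is no longer assumed, because of the damping.
- The accuracy requirements (d) and (f) become one relative tolerance, which Theorem 3 attains.
- The curvature condition (e) is imposed on the whole null space, but only for the hierarchy. It can be arranged by adding $\frac\sigma2|x|^2$ to the objectives $f_\ell$.

The two results are not nested point by point, since Nash's conditions may hold where $\chi$ is large. We also use Lipschitz second derivatives, which he does not.

For a fixed hierarchy the assumptions are mild. Suppose the models are $C^3$, the sets $S_\ell$ are compact, and the constraint Jacobians have full row rank. After convexification and scaling, A1–A3, B1 and B2 hold with $D_\ell=I$ and some constant $\Gamma_0$. Lemma 1 then gives A4 with $\Gamma=4\Gamma_0$, however poor the coarse models are. What matters is whether $\Gamma$ stays bounded under refinement. We show next that it does for a standard problem.

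### 3.1 An Optimal Control Problem

Let $\Omega=(0,1)^n$ with $n\le3$, let $\nu\ge0$, and let $y_*,u_*,b_*\in L^2(\Omega)$. With $|\cdot|$ the $L^2$ norm, consider

$$\min_{y,u}\ \tfrac12|y-y_*|^2+\tfrac12|u-u_*|^2\quad\text{subject to}\quad-\Delta y+\nu y^3=u+b_*,\quad y|_{\partial\Omega}=0. \tag{14}$$

For $n=1$ and $\nu=0$ this is the model problem of [15, Section 3.1].

Let $V_\ell\subset H^1_0(\Omega)$ be the multilinear finite element space on the uniform grid of width $h_\ell=2^{-\ell}h_0$, where $1/h_0\ge2$ is an integer. Let $Q_\ell$ be the $L^2$ projection onto $V_\ell$. Define $B_\ell$ on $V_\ell$ by $\langle B_\ell v,v'\rangle=\langle\nabla v,\nabla v'\rangle$. Since $\Omega$ is convex, the standard inverse and $L^2$ error estimates [5] give, for $v\in V_\ell$ and $k\le\ell$,

$$\|v\|_{L^\infty}\le C|B_\ell v|,\qquad|B_\ell v|\le Ch_\ell^{-2}|v|,\qquad|B_\ell^{-1}v-B_k^{-1}Q_kv|\le Ch_k^2|v|. \tag{15}$$

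Comparing $Q_kv$ with $B_k^{-1}Q_kB_\ell v$ then gives

$$|v-Q_kv|\le Ch_k^2|B_\ell v|,\qquad|B_kQ_kv|\le C|B_\ell v|. \tag{16}$$

Let $z=(y,u,p)\in Z_\ell=V_\ell^3$, where $p$ is the multiplier. Let $P_\ell$ be the inclusion and $I_\ell=P_\ell^*=Q_{\ell-1}$. Take $f$ from (14), and put

$$f_\ell=f+\tfrac\sigma2(|y|^2+|u|^2),\qquad a_\ell=B_\ell y+Q_\ell(\nu y^3-b_*)-u,$$

$$\|z\|^2=|z|^2+|B_\ell y|^2+|B_\ell p|^2,\qquad D_\ell=\operatorname{diag}(C_0h_\ell^{-2},1,C_0h_\ell^{-2}).$$

By (15), A1 holds for a suitable $C_0$.

**Theorem 5** *Fix the data, $h_0$ and a number $R_1$. Let $\|z^0\|\le R_1$, and if $\nu>0$ let $a(x^0)=0$. Use the merit function (12), the steps (9) and (10), and no post-smoothing on the finest level. Then the parameters can be chosen so that they, and the constants in A1–A6, B1 and B2, are independent of $L$.*

*A point with $|F|\le\epsilon$ is found in $O(\epsilon^{-2})$ cycles, each costing $O(\dim V_L)$ operations once the data have been projected onto $V_L$. If $\nu=0$, one can take $\sigma=0$, and $O(\log(1/\epsilon))$ cycles suffice. The implied constants are independent of $L$.*

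Feasibility of $x^0$ is obtained simply by defining $u^0$ from $y^0$.

**Proof.** *The level set.* Let $S_L=\{M\le M(z^0)\}$ and $S_\ell=Q_\ell S_L$. The iterates lie in $S_L$ because $M$ never increases. The $y$-component of $g$ is

$$g_y=B_Lp+Q_L(y-y_*+3\nu y^2p).$$

Testing with $p$ gives $|p|\le|g|+|y-y_*|$. Applying Young's inequality to $\langle p,a\rangle$, we get, for $\eta\le1$ and $\rho\ge8/\eta$,

$$M\ge\tfrac12f+\tfrac\eta4|g|^2+\tfrac\rho4|a|^2. \tag{17}$$

If $\nu=0$, take $\sigma=0$ and $\eta=1$. In this case the verification of A2–A4 below needs no bound on $S_\ell$.

Let $\nu>0$. By feasibility, $M(z^0)\le C$ with $C$ independent of $L,\eta,\rho$. So $|y|,|u|,|a|\le C$ and $|g|\le C\eta^{-1/2}$ on $S_L$. Testing the formula for $a$ with $y$ bounds $|\nabla y|$. Since $H^1\subset L^6$, it follows that $|B_Ly|\le C$. The formula for $g_y$ then gives $|B_Lp|\le C\eta^{-1/2}$. By (15) and (16),

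$$6\nu\|yp\|_{L^\infty}\le C_*\eta^{-1/2}\quad\text{on every }S_\ell .$$

Choose $\sigma=\max\{1,8C_*^2\}$ and $\eta=1/(2\sigma)$. The right side is then at most $\sigma/2$.

In both cases $H_\ell\succeq\gamma I$ with $\gamma=1+\sigma/2$, $|E|=\sigma$, and $\eta\sigma^2\le\gamma$. From now on $C$ may depend on $\sigma$, but not on $L$ or $\rho$.

*Assumptions A2, A3 and B1.* Write $F_\ell(z)=\mathbb B_\ell z+Q_\ell\mathcal N(z)$, where $\mathbb B_\ell z=(B_\ell p,0,B_\ell y)$ and

$$\mathcal N(z)=\big((1+\sigma)y-y_*+3\nu y^2p,\ \ (1+\sigma)u-u_*-p,\ \ \nu y^3-u-b_*\big).$$

The nonlinear terms involve only $y$ and $p$, so A2 and B1 follow from the $L^\infty$ bound in (15).

Let $K_\ell w=r$ with $w=(e,q)$, and let $A_\ell=a_\ell'$. The $u$-component of $A_\ell^*q$ is $-q$, so $|A_\ell^*q|\ge|q|$. Hence

$$|q|\le C(|r|+|e|),\qquad\gamma|e|^2\le\langle e,H_\ell e\rangle\le(|e|+|q|)\,|r|. \tag{18}$$

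Thus $|w|\le C|r|$, and $|\mathbb B_\ell w|\le|r|+C|w|\le C|r|$. This is A3.

*Assumption A4.* For $\ell=0$ it follows from Lemma 1. Let $\ell\ge1$, $Q=Q_{\ell-1}$ and $h=h_\ell$. Since $P_\ell^*P_\ell=I$, we may take $\xi=0$. Since $\Gamma$ may be enlarged, we may take $|r|$ below any fixed constant.

Let $w=W_{\ell-1}(Qz,Qr)$ and $\omega=\mathcal N(Qz+w)-\mathcal N(Qz)$. Then $\|w\|+|\omega|\le C|r|$ and $\mathbb B_{\ell-1}w=Q(r-\omega)$. The second component of this equation says $\omega_2=Qr_2$. Define

$$\tilde u=\frac{r_2-Qr_2}{1+\sigma},\qquad\hat w=\Big(B_\ell^{-1}\big(Q_\ell(r-\omega)_3+\tilde u\big),\ w_u,\ B_\ell^{-1}Q_\ell(r-\omega)_1\Big),$$

and $\tilde w=\hat w+(0,\tilde u,0)$. Since $Q\tilde u=0$, (15) gives $|\hat w-w|\le Ch^2|r|$. Hence $|D_\ell(\tilde w-w)|\le C|r|$, and also $\|\tilde w\|\le C|r|$.

By construction, $\mathbb B_\ell\tilde w+\mathcal N(z+\tilde w)-\mathcal N(z+\hat w)=Q_\ell(r-\omega)$. Therefore

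$$\begin{aligned}F_\ell(z+\tilde w)-F_\ell(z)-r={}&Q_\ell[\mathcal N(z+\hat w)-\mathcal N(z+w)]\\&+Q_\ell[\mathcal N(z+w)-\mathcal N(z)-\mathcal N(Qz+w)+\mathcal N(Qz)].\end{aligned}$$

The first term has norm at most $C|\hat w-w|\le Ch^2|r|$. The second is a mixed second difference, which vanishes if $\nu=0$. Otherwise, by (15) and (16), its norm is at most

$$C\,\|(w_y,w_p)\|_{L^\infty}\,(|y-Qy|+|p-Qp|)\le Ch^2|r|.$$

By (5), $\|\tilde w-W_\ell(z,r)\|\le Ch^2|r|$. So $|D_\ell(\tilde w-W_\ell(z,r))|\le C|r|$, which proves A4.

*Conclusion.* Since $\Gamma$ does not depend on $\rho$, we can now fix $\rho\ge8/\eta$ as in Theorem 4(a). By (17), $M\ge0$ and $|F|$ is uniformly bounded on $S_L$. So Theorems 2–4 apply. Each step has linear cost, because the element integrals are polynomial and the mass matrices are tensor products of tridiagonal matrices.

If $\nu=0$, then $\bar z^j$ converges to the unique KKT point $z_*$. The function $M$ is quadratic with $\nabla M(z_*)=0$, so

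$$M(z)-M(z_*)\le\tfrac12\Lambda\|z-z_*\|^2\le\tfrac12\Lambda\Gamma^2|F(z)|^2.$$

The linear rate in Theorem 2 therefore holds in every cycle. □

The extra hypotheses of Theorem 4(b) also hold uniformly on $\|\cdot\|$-bounded sets in this example. The Hessian is bounded, and differentiating $Ag=0$ gives $AA^*\hat\lambda'e=-A\nabla^2_{xx}\mathcal L\,e-6\nu Q_L(ye_yg_y)$, where $AA^*\succeq I$.

The recursion is essential in Theorem 5. Let $\nu=0$ and $w=(v,0,0)$, with $v$ the lowest eigenfunction of $B_L$. Then $\langle w,\nabla^2Mw\rangle\le Ch_L^4|Dw|^2$, so iteration (9) alone has convergence factor at least $1-Ch_L^4$.

Nor can the term $\chi$ be dropped from (7).

**Theorem 6** *Let $n=1$ and $\nu=\sigma=0$. For every $L\ge1$ and all $\eta,\rho>0$, there is a point at which the exact coarse correction is an ascent direction for (12).*

**Proof.** The residual $r=F(\bar z)$ can take any value. With $U=\operatorname{diag}(\eta,\eta,\rho)$, the slope of $M$ along $d$ is

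$$-\theta\langle P_L^*(r+KUr),K_{L-1}^{-1}P_L^*r\rangle .$$

The inner product is affine along every direction $r_0\in\ker P_L^*$. If it were never negative, it would be constant along these directions, so $P_L^*KUr_0=0$.

Taking $r_0=(0,0,v)$ shows that $Q_{L-1}B_Lv=0$ for all $v\perp V_{L-1}$. Then $V_{L-1}$ is invariant under $B_L$ and contains an eigenfunction. The eigenfunctions are multiples of those with nodal values $\sin(k\pi x_i)$, $1\le k<1/h_L$. Membership in $V_{L-1}$ requires $\sin(k\pi h_L)=\frac12\sin(2k\pi h_L)$, which is impossible. □

## 4 Inequality Constraints

We now consider the full problem (1). The surrogate in [15] downdates multipliers and constraint values separately, which can destroy complementarity. For example, take

$$\min\ \tfrac12(x_1-1)^2+\tfrac12(x_2+1)^2\quad\text{subject to}\quad x_1\le0,\ x_2\le0.$$

Let the coarse model minimize $\frac12x_H^2$ subject to $x_H\le0$. Update by copying and downdate by averaging. At $\bar x=(0,-\frac12)$ the multiplier estimate is $(1,0)$, both shifts in the surrogate vanish, and the search direction is $(\frac14,\frac14)$.

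Along this direction the merit function of [15, Section 4], with violated constraints counted as active, has slope $\frac18$ for every penalty parameter. Yet the curvature condition of [15, Theorem 7] holds, and every quantity that theorem requires to be small is zero. So that theorem does not hold for coarsened inequalities.

We repair this by carrying slack variables. Let $z=(x,\lambda,\mu,s)$, $\mathcal L=f+\langle\lambda,a\rangle+\langle\mu,c\rangle$, and

$$\mathcal C=\{z:\ \mu\ge0,\ s\ge0,\ \mu_is_i=0\text{ for all }i\},$$

$$F(z)=(g,v),\qquad g=\nabla_x\mathcal L,\qquad v=(a,\ c+s).$$

The zeros of $F$ in $\mathcal C$ are exactly the KKT points, including the sign conditions. The merit function is

$$M(z)=\mathcal L+\langle\mu,s\rangle+\frac\eta2|g|^2+\frac\rho2|v|^2.$$

Define $\mathcal C_\ell$, $F_\ell$ and $G_\ell$ likewise, and now let $K=F'$ and $K_\ell=F_\ell'$. The inner products and $D$ are diagonal in the components of $\mu$ and $s$. One operator $J$ updates $\mu$, $s$ and the inequality residual, so that $P_L$ acts on both points and residuals. To preserve complementarity we downdate by

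$$\bar\mu_{L-1}=\max\{J^*(\bar\mu-\bar s),0\},\qquad\bar s_{L-1}=\max\{J^*(\bar s-\bar\mu),0\}. \tag{19}$$

The conditions $G_{L-1}(w)=0$ and $\bar z_{L-1}+w\in\mathcal C_{L-1}$ are then the KKT conditions of a surrogate with the inequalities

$$c_{L-1}(x)\le c_{L-1}(\bar x_{L-1})+\bar s_{L-1}-\theta J^*(c(\bar x)+\bar s).$$

For $J=I$ and $\theta=1$ this is Nash's surrogate.

Here is the algorithm. It uses a fixed damping factor $\theta$ and no line search.

- Given $z^0\in\mathcal C$, for $j=0,1,\dots$:
  - *Recursion:* Put $\bar z=z^j$, $R=|F(\bar z)|$ and $t=\theta R$. Find $w$ satisfying (4) and $\bar z_{L-1}+w\in\mathcal C_{L-1}$. Set $\tilde z=\bar z+P_Lw$.
  - *Post-smoothing:* Take one projected gradient step,
  $$z^{j+1}\in\arg\min_{z\in\mathcal C}\ \langle\nabla M(\tilde z),z-\tilde z\rangle+2\Lambda|D(z-\tilde z)|^2. \tag{20}$$

The projection in (20) is explicit, since it separates over the pairs $(\mu_i,s_i)$. We make the following assumptions on levels $L-1$ and $L$.

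- **Assumption C1**: $S_\ell\subset\mathcal C_\ell$, and A1, A2 and B1 hold. The reference model has the constraints of (1), and $H_L\succeq\gamma I$ on $S_L$ for some $\gamma>0$.
- **Assumption C2**: For $z\in S_\ell$ and $|r|\le1/\Gamma$, the problem $K_\ell(z)w=r$, $z+w\in\mathcal C_\ell$ has exactly one solution with $\|w\|\le1$. This solution is $\Gamma$-Lipschitz in $r$, from $|\cdot|$ to $\|\cdot\|$.

Assumption C2 is Robinson's strong regularity [17]. It does not require strict complementarity. The contraction argument of Lemma 1 applies with this solution map in place of $K^{-1}$. For $|r|\le1/(4\Gamma^3)$ it gives a unique $w=W_\ell(z,r)$ with $T(w)=r$, $z+w\in\mathcal C_\ell$ and $\|w\|\le\delta$. This solution is $2\Gamma$-Lipschitz in $r$ and vanishes at $r=0$.

- **Assumption C3**: These maps satisfy A4 for $\ell=L$.
- **Assumption C4**: $S_L$ contains $\{z\in\mathcal C:M(z)\le M(z^0)\}$. On $S_L$, $M\ge M_{\rm low}$ and $|F|,|\mu|\le R_0$.

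**Theorem 7** *Assume C1–C4. Let $0<\eta\le1$, $\eta\sigma^2\le\gamma$, $\rho\ge\eta+128\Gamma^2/\eta$ and $\Lambda=(2+\rho\Gamma)(2\Gamma+R_0)$. Let*

$$0<\kappa\le\frac\eta{16(4\Gamma+\rho)},\qquad0<\theta\le\min\left\{\frac\eta{72\Gamma^2\Lambda},\ \frac\kappa{8\Gamma^3R_0}\right\}.$$

*Then every cycle satisfies*

$$M(z^{j+1})\le M(z^j)-\tfrac14\theta\eta\,|F(z^j)|^2 .$$

*At most $4(M(z^0)-M_{\rm low})/(\theta\eta\epsilon^2)$ cycles have $|F(z^j)|>\epsilon$, and every limit point is a KKT point.*

**Proof.** By induction $\bar z\in S_L$. Write a direction as $(e,q,e_s)$, where $q=(q_\lambda,q_\mu)$. Then

$$\langle\nabla M,(e,q,e_s)\rangle=\langle g,e\rangle+\langle v,q\rangle+\langle\mu,e_s\rangle+\langle(\eta g,\rho v),K(e,q,e_s)\rangle. \tag{21}$$

By C1 and C4, on the unit ball about $\bar z$ we have $\chi\le\Lambda$ and the Lipschitz bound of A6.

Let $\xi=G_{L-1}(w)$ and $w^\sharp=(e,q,e_s)=W_L(\bar z,-\theta F(\bar z)+P_L\xi)$. Then $z^\sharp=\bar z+w^\sharp$ lies in $\mathcal C$. As in (8), $\|w^\sharp\|\le4\Gamma t$ and $|D(\tilde z-z^\sharp)|\le2\Gamma t$.

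We first show that $w^\sharp$ is a descent direction. Let $A$ be the Jacobian of $(a,c)$ at $\bar x$. By A2,

$$H_Le+A^*q=-\theta g+\zeta_1,\qquad Ae+(0,e_s)=-\theta v+\zeta_2,$$

with $|\zeta|\le\kappa t+8\Gamma^3t^2\le2\kappa t$. Testing the first equation with $e$ and the second with $q$ gives

$$\theta\langle g,e\rangle=-\langle e,H_Le\rangle+\langle q_\mu,e_s\rangle+\theta\langle v,q\rangle+\langle\zeta_1,e\rangle-\langle\zeta_2,q\rangle.$$

Since $\bar z,z^\sharp\in\mathcal C$ and $\theta\le1$,

$$\langle q_\mu,e_s\rangle=-\langle\mu^\sharp,\bar s\rangle-\langle\bar\mu,s^\sharp\rangle\le-\theta\langle\bar\mu,s^\sharp\rangle=-\theta\langle\bar\mu,e_s\rangle.$$

Substitute these into (21), using $Kw^\sharp=-\theta F+\zeta-(Ee,0)$ and $|w^\sharp|\le4\Gamma\theta R$. We obtain

$$\langle\nabla M(\bar z),w^\sharp\rangle\le-\frac\gamma\theta|e|^2-\theta\eta|g|^2-\theta\rho|v|^2+\eta\sigma|g||e|+8\Gamma\theta R|v|+(4\Gamma+\rho)R|\zeta|.$$

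The last three terms are bounded, respectively, by

$$\frac{\theta\eta}4|g|^2+\frac\gamma\theta|e|^2,\qquad\frac{\theta\eta}8R^2+\frac{128\Gamma^2\theta}\eta|v|^2,\qquad\frac{\theta\eta}8R^2.$$

Hence the slope is at most $-\theta\eta R^2/2$, and

$$M(z^\sharp)\le M(\bar z)-\tfrac12\theta\eta R^2+8\Lambda\Gamma^2t^2.$$

We now compare $z^{j+1}$ with $z^\sharp$. In the metric $|D\cdot|$, $z^{j+1}$ is a nearest point of $\mathcal C$ to $\tilde z-D^{-2}\nabla M(\tilde z)/(4\Lambda)$, which lies within $\frac14$ of $\tilde z$. So $|D(z^{j+1}-\tilde z)|\le2\Gamma t+\frac12$, and $\|z^{j+1}-\bar z\|\le8\Gamma t+\frac12\le1$. The Lipschitz bound and the minimality in (20) give

$$M(z^{j+1})\le M(\tilde z)+\langle\nabla M(\tilde z),z^\sharp-\tilde z\rangle+2\Lambda|D(z^\sharp-\tilde z)|^2\le M(z^\sharp)+10\Lambda\Gamma^2t^2.$$

Since $18\Lambda\Gamma^2\theta\le\eta/4$, the stated decrease follows. Summing proves the other claims. □

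The assumptions again hold uniformly in a concrete case. Add to (14) finitely many constraints $\langle k_i,u\rangle\le\beta_i$, with orthonormal $k_i\in V_0$. Take $J=I$, and give $\mu$ and $s$ unit weights in $\|\cdot\|$ and $D_\ell$. Let $z^0\in\mathcal C$, $v(z^0)=0$ and $\|z^0\|\le R_1$. Then C1–C4 hold with constants independent of $L$, by the proof of Theorem 5 with three changes.

1. The $u$-component of $g$ gives $|\mu|\le|g|+|u-u_*|+|p|$. So (17) holds with $v$ in place of $a$ for $\rho\ge C/\eta$, and the bounds on the level set follow as before.
2. The two components of $A_\ell^*q$ bound first $q_\lambda$ and then $q_\mu$, so $|q|\le C|A_\ell^*q|$. The problem in C2 is therefore the KKT system of a strictly convex quadratic program with independent constraints, and has a unique solution. The difference of two solutions has $\langle q_\mu,e_s\rangle\le0$, so (18) holds for differences. The linearized constraints then bound $e_s$. This gives C2.
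3. In verifying A4, give $\hat w$ and $\tilde w$ the same $\mu$- and $s$-components as $w$. Then $z+\tilde w\in\mathcal C_\ell$. Since $\langle k_i,\tilde u\rangle=0$, the new equations hold exactly and the residual estimate is unchanged.

Theorem 7 bounds the number of cycles only, since Theorem 3 has not been extended to inequalities. We also make no claim that C3 holds uniformly for pointwise bounds.

## 5 Summary of the Algorithm

For equality constraints and the merit function (12), the parameters are chosen in the following order. First fix the convexification $\sigma$. Then choose $\eta$ and $\rho$ by Theorem 4(a), $\kappa$ and $\Delta$ by (6), $\tau$ by (9), and $m$ by Theorem 3. These choices require bounds on the constants in the assumptions, and we have not tried to optimize them. One cycle is as follows.

- *Pre-smoothing:* Take one gradient step (9).
- *Recursion:*
  - Scale the KKT residual to norm at most $\Delta$.
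  - Downdate the current point and the scaled residual to all levels.
  - From the coarsest level to level $L-1$, update the correction and apply $m(L-\ell)^2$ steps (10).
  - Update the correction to the finest level and apply the line search of Section 2.
- *Post-smoothing (optional):* Take any steps that do not increase $M$.

The cycle uses only function values, gradients and Hessian-vector products. It factors no KKT matrix and computes no least-squares multipliers.

With inequality constraints, use the downdate (19) and the fixed damping factor of Theorem 7. Solve the surrogate to the tolerance (4) by any method that returns a point of $\mathcal C_{L-1}$, and replace the pre-smoothing and line search by the projected step (20).
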